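# After Total Conditioning: Optimal Exponents for Recovering a Causal Structure with One Batch of Tests

Claude

*Autonomous unpublished manuscript*

Technical Report

**Abstract.** The Total Conditioning (TC) algorithm of Pellet and Elisseeff finds the moral graph of a causal structure on $d$ variables and then removes the spurious links. The stated cost of the second step is $\mathcal O(2^t d^2)$ when every link lies in at most $t$ triangles. We determine how far this can be lowered when all remaining tests are chosen from the moral graph, before any is answered. We assume a faithful distribution, no hidden variables, and exact yes/no independence tests. For $1\le t\le d^{o(1)}$, the optimal number of tests is $2^t d^{3/2\pm o(1)}$, and for each fixed $t\ge1$ it is $\Theta(d^{3/2})$. If a separating set must be found for every spurious link, as in TC, the optimum in the same range is $2^t d^{2\pm o(1)}$. Our algorithms are deterministic, and the lower bounds also hold for randomized ones.

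## 1 Introduction

Learning a directed acyclic graph (DAG) from conditional independence (CI) tests becomes much easier once its moral graph is known. For Gaussian data with enough samples, one inversion of the correlation matrix supplies that graph. The remaining task is to decide which links are arcs and which only join two parents of a common child.

Pellet and Elisseeff (2007, 2008) proposed to measure this task by the largest number $t$ of triangles on a link. This number can be small even when some nodes have very high degree. Their TC algorithm looks for a separating set for each link, at a stated cost of $\mathcal O(2^td^2)$. Mokhtarian *et al.* (2021) later gave a recursive algorithm whose bound implies that $\mathcal O(t^22^td)$ tests suffice. It eliminates one variable at a time, and each elimination determines the next tests.

A search organized by links suggests another possibility: write down all the tests as soon as the moral graph is known, and run them in parallel. This report asks how long that list must be. With exact tests on a faithful DAG, and for $1\le t\le d^{o(1)}$, the situation is as follows.

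| Procedure, given the moral graph | Number of tests | Source |
|---|---|---|
| One batch that separates every spurious link | $2^td^{2\pm o(1)}$ | Theorems 3.1 and 4.2 |
| One batch, unrestricted | $2^td^{3/2\pm o(1)}$ | Theorems 3.3 and 4.1 |
| Fully adaptive | at most $2^td^{1+o(1)}$ | Mokhtarian *et al.* (2021) |

The exponent 2 stated for TC is therefore optimal for a batch that justifies each deletion by a separating set. A batch that gives up these sets reaches $3/2$, and no batch does better. To our knowledge, the first two rows are new.

Section 2 fixes the model. Section 3 gives the algorithms and section 4 the networks that show them to be optimal. We discuss related work in section 5 and conclude in section 6. Proofs are in the appendix.

## 2 Background

### 2.1 Graphs and Independence

The unknown structure is a DAG $\mathcal G_0$ on a set $\mathbf V$ of $d$ observed variables. We assume that it is a perfect map of the distribution, so that CI coincides with $d$-separation. Every DAG is a perfect map of some Gaussian distribution (Spirtes *et al.*, 1993).

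The *family* of a node is the node together with its parents. A *sink* is a node without children. The set $\mathbf{An}(\mathbf T)$ consists of $\mathbf T$ and its ancestors, and $\mathbf T$ is *ancestral* if $\mathbf{An}(\mathbf T)=\mathbf T$. The *moral graph* of a DAG links two nodes when they lie in a common family. We write $[k]=\{1,\dots,k\}$.

We use three standard facts.

- **(F1)** For disjoint $\mathbf X,\mathbf Y,\mathbf S$, the set $\mathbf S$ $d$-separates every node of $\mathbf X$ from every node of $\mathbf Y$ if and only if it separates $\mathbf X$ from $\mathbf Y$ in the moral graph of the DAG induced on $\mathbf{An}(\mathbf X\cup\mathbf Y\cup\mathbf S)$ (Lauritzen *et al.*, 1990).
- **(F2)** Two DAGs are *equivalent*, meaning that they have the same $d$-separations, if and only if they have the same adjacencies and V-structures (Verma and Pearl, 1990). They then have the same moral graph.
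- **(F3)** Adjacent nodes are never $d$-separated. The parents of a node $d$-separate it from its other nondescendants. If $\mathbf S$ $d$-separates $X$ and $Y$, a node adjacent to both is their common child exactly when it is not in $\mathbf S$ (Spirtes *et al.*, 1993).

### 2.2 Total Conditioning

A *test* $(X,Y\mid\mathbf S)$ reports whether $X\perp\!\!\!\perp Y\mid\mathbf S$. Its *support* is $\{X,Y\}\cup\mathbf S$. Step 1 of TC runs all tests with support $\mathbf V$ and obtains the moral graph $\mathcal M$ of $\mathcal G_0$. We write $\mathbf{Bd}(X)$ for the neighbors of $X$ in $\mathcal M$. A link of $\mathcal M$ is *spurious* if its ends are not adjacent in $\mathcal G_0$.

**Definition 2.1 (Triangle number)** *The* triangle number *of a graph is the largest number of triangles that contain one link.*

Throughout, $t\ge1$ bounds the triangle number of $\mathcal M$. (The parameter $\alpha$ of TC is the triangle number minus one.) Cliques, and hence families, have at most $t+2$ nodes. The number $m$ of links therefore satisfies

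$$m\le \binom{t+2}{2}d. \tag{1}$$

### 2.3 Batch Procedures

**Definition 2.2 (Batch procedure)** *A* batch procedure *receives $\mathcal M$, chooses a list of tests, receives all the answers, and outputs a DAG. It* succeeds *if this DAG is equivalent to $\mathcal G_0$. It* certifies *if, in addition, for every spurious link $X-Y$ some listed test $(X,Y\mid\mathbf S)$ reports independence.*

Let $q(d,t)$ be the least worst-case list length of a randomized batch procedure that succeeds with probability at least $2/3$ on every $d$-node DAG whose moral graph has triangle number at most $t$. Define $q^{\mathrm c}(d,t)$ in the same way for procedures that certify. The tests of Step 1 are not counted.

TC itself is not literally a batch procedure, since it stops each search at the first success and updates the graph between links. It does delete a link only after finding a separating set, which is the requirement that $q^{\mathrm c}$ captures.

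## 3 Resolving the Moral Graph in One Batch

Every family is a clique of $\mathcal M$. We call $(U,\mathbf C)$ a *candidate* if $U\notin\mathbf C$ and $\mathbf C\cup\{U\}$ is a clique. The set $\mathbf C$, possibly empty, is a guess at the parents of $U$.

### 3.1 A Certifying Batch

The collider search of TC has an inner loop over sets of possible descendants, for which we see no bound in terms of $t$. Indeed, Mokhtarian *et al.* (2021) quote its cost with the size of the largest Markov blanket in the exponent. Conditioning on candidates avoids this loop.

**Theorem 3.1** *The tests $(U,W\mid\mathbf C)$, over all candidates $(U,\mathbf C)$ and all $W\in\mathbf{Bd}(U)\setminus\mathbf C$, give a deterministic procedure that always certifies. Hence $q^{\mathrm c}(d,t)=\mathcal O(t^22^td^2)$.*

### 3.2 The Witness Algorithm

That batch is long because a node of high degree has both many candidates and many neighbors to check them against. We shorten it by checking some candidates against other nodes.

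Let $h$ be the least integer such that at most $h$ nodes have degree greater than $h$ in $\mathcal M$. These nodes are the *hubs*, and $\mathbf H$ is the set of hubs. By minimality, at least $h$ nodes have degree at least $h$, so $h^2\le2m$.

**Definition 3.2 (Witnesses)** *A candidate $(U,\mathbf C)$ is* special *if $U$ is a hub and $\mathbf C$ contains no hub. Otherwise it is* ordinary*. The* witnesses *of an ordinary candidate are the nodes of $\mathbf{Bd}(U)\setminus\mathbf C$. Those of a special candidate are the nodes of*

$$\Big(\mathbf H\cup\bigcup_{X\in\mathbf C}\mathbf{Bd}(X)\Big)\setminus(\mathbf C\cup\{U\}).$$

The batch consists of:

1. every test whose support is a clique of $\mathcal M$;
2. the test $(U,W\mid\mathbf C)$ for every candidate $(U,\mathbf C)$ and each of its witnesses $W$;
3. the test $(X,Y\mid\{U\})$ for every link $X-Y$ and every hub $U\notin\{X,Y\}$.

We decode the answers by removing sinks one at a time. Let $\mathbf A$ be the set of remaining nodes. For a hub $U\in\mathbf A$, let $\mathcal D_U$ be the graph on $\mathbf A\setminus\{U\}$ formed by the links of $\mathcal M$ whose ends are dependent given $U$. A candidate with $\mathbf C\cup\{U\}\subseteq\mathbf A$ *passes* if:

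- **(P1)** every test whose support contains $U$ and lies in $\mathbf C\cup\{U\}$ reports dependence;
- **(P2)** $U\perp\!\!\!\perp W\mid\mathbf C$ for every witness $W\in\mathbf A$;
- **(P3)** in case the candidate is special, every component of $\mathcal D_U$ meets $\mathbf H\cup\mathbf C$.

All three conditions can be read from the batch, whatever $\mathbf A$ is.

**Algorithm 1** The Witness algorithm

```
Input:  M, the moral graph
Output: a DAG equivalent to G0

run the three groups of tests
A ← V
while A is not empty do
    if some ordinary candidate passes then
        let (U, C) be such a candidate
    else
        let (U, C) be a special candidate that passes
    end if
    record C as the parents of U
    A ← A \ {U}
end while
return the recorded DAG
```

The order of the two branches matters. In the second branch every remaining node is a hub or an ancestor of one. Anything that the witnesses miss is then attached to the graph through $U$ alone, and (P3) detects it.

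**Theorem 3.3** *Algorithm 1 always succeeds. It uses $\mathcal O(t2^tmh)=\mathcal O(t^42^td^{3/2})$ tests, each conditioning on at most $t+1$ variables. Apart from the tests, it runs in time $t^{\mathcal O(1)}(d^2+2^td^{3/2})$.*

## 4 Lower Bounds

In both theorems, $c>0$ is an absolute constant, $d$ exceeds an absolute constant, and $1\le t\le d^{1/6}$.

**Theorem 4.1** *We have*

$$q(d,t)\ \ge\ c\,2^t\,d^{3/2}\,e^{-19\sqrt{\ln t\,\ln d}}\qquad\text{and}\qquad q(d,t)\ge c\,d^{3/2}.$$

*Both bounds hold even if all tests with the same support count as one.*

For Gaussian data, all tests with one support come from one matrix inversion. The bound thus survives when each test is replaced by a full run of total conditioning on a subset of the variables.

**Theorem 4.2** *We have $q^{\mathrm c}(d,t)\ge c\,2^td^2/\big(t^2(t+\ln d)^2\big)$.*

### 4.1 Many DAGs with One Moral Graph

We hide a small DAG inside a large fixed graph. The rest of the graph is placed downstream of the small DAG, so that a test which involves a wrong node opens its colliders.

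**Definition 4.3 (Block system)** *A* block system *is a set $\mathbf N$ with a distinguished node $F$ and a collection of subsets of size at least two, called* blocks*. Two blocks share at most one node. Any three nodes that pairwise share a block lie in a single block. A* live DAG *is a DAG on a subset of $\mathbf N$ containing $F$, in which every family of size at least two lies in a block. Its nodes are called* live*.*

Given a block system, add a node $F^*$ and, for each $X\in\mathbf N\setminus\{F\}$, a *relay* $X^*$. Add the blocks $\{F,F^*\}$, $\{F^*,X^*\}$ and $\{X^*,X\}$. Then add one new node for each block, old or new, called its *cap*. The *extension* of a live DAG has these arcs:

- the arcs of the live DAG;
- $F\to F^*\to X^*$ for every relay $X^*$;
- $X^*\to X$ for every $X\in\mathbf N$ that is not live;
- an arc from each member of a block to the cap of that block.

To reach $t=1$ we need a variant. Suppose that blocks have at most three nodes, and that each three-node block has a designated *head* lying in no other three-node block. Suppose also that, in the live DAGs considered, a head is live exactly when the other two members are, and then has them as its parents. The *reduced extension* omits the caps of the three-node blocks. It gives each non-live head the other two members as parents, in place of its relay.

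**Lemma 4.4** *Take a block system with $b\ge1$ blocks of size at most $s$. All its extensions are DAGs on at most $4|\mathbf N|+b$ nodes. They have the same moral graph, whose triangle number is at most $s-1$. The live nodes form an ancestral set, and every other node except possibly a cap is a descendant of $F$. The same holds for the reduced extensions, with triangle number 1.*

Both of our systems come from a *template*, which is a small block system whose nodes we call *types*. Each type has a *label* that depends on a parameter. For each parameter value we take a copy of the template, and we identify nodes with the same type and label. The blocks are the copies of the template's blocks. We set

$$k=\max(1,t-1),\qquad\text{so that}\qquad 2^k-1\ge 2^t/4.$$

### 4.2 The Grid Networks

Let $L\ge k$. Choose $\Lambda\subseteq[L]$ such that, for $x,y,z\in\Lambda$ and integers $i,j\ge1$ with $i+j\le k$,

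$$ix+jy=(i+j)z\ \Longrightarrow\ x=y=z. \tag{2}$$

The parameter is $a=(a_0,a_1,a_2)\in[L]\times\Lambda\times\Lambda$.

| Types | Label |
|---|---|
| $X_{ij}$, for $0\le i,j\le k$ | $a_0+ia_1+ja_2$ |
| $A_i,\ B_j,\ R_{ij}$, for $i,j\in[k]$ | $a_1+a_2$ |
| $Y$ | $(a_0,a_1)$ |
| $Y'$ | $(a_0,a_2)$ |
| $P,\ P',\ Q$ | $a_0$ |
| $F$ | constant |

Write $U=X_{00}$. The blocks of the template are:

- the grid lines $\{X_{i0},\dots,X_{ik}\}$ and $\{X_{0j},\dots,X_{kj}\}$, for $i,j\in[k]$;
- the extended lines $\{U,X_{10},\dots,X_{k0},Y\}$ and $\{U,X_{01},\dots,X_{0k},Y'\}$;
- $\{A_i,B_j,R_{ij}\}$ and $\{R_{ij},X_{ij}\}$, for $i,j\in[k]$;
- $\{Y,P\}$, $\{Y',P'\}$, $\{P,P',Q\}$ and $\{Q,F\}$.

For each $a$ and each nonempty $I\subseteq[k]$, we define two live DAGs. Their nodes are those of copy $a$ whose nonzero subscripts all lie in $I$. Put

$$\mathbf C=\{X_{i0}:i\in I\},\qquad \mathbf C'=\{X_{0j}:j\in I\}.$$

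For $i,j\in I$, both DAGs have the arcs

$$A_i\to R_{ij}\leftarrow B_j,\qquad R_{ij}\to X_{ij},\qquad X_{i0}\leftarrow X_{ij}\to X_{0j}.$$

In both, $Y$ has parents $\mathbf C\cup\{U\}$ and $Y'$ has parents $\mathbf C'\cup\{U\}$. Both also contain $Y\to P\to Q\leftarrow P'\leftarrow Y'$ and $Q\to F$.

The only difference is that the parents of $U$ are $\mathbf C$ in the first DAG and $\mathbf C'$ in the second. Their extensions, reduced if $t=1$, are denoted $\mathcal G_{a,I}$ and $\mathcal G'_{a,I}$.

We will show that the support of any test that tells these two apart determines $a$ and $I$. There are nearly $2^kL^3$ choices of $(a,I)$. A block is determined by two of its nodes, so the graph has only about $L^2$ nodes. This gives the exponent $3/2$.

### 4.3 The Chain Networks

Let $L\le d$ and $\ell=k+\lceil\log_2d\rceil$. The parameter is $(a,b)\in[L]^2$. The types are:

- $W$ and $Y$, with label $a$;
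- $U$, $F$ and $B_1,\dots,B_\ell$, with a constant label;
- for each $i\in[k]$, the types $N_{ij},O_{ij}$ ($j\in[\ell]$) and $C_{ij}$ ($j\in[\ell+1]$), with label $b$. These form *chain* $i$.

The blocks are $\{W,U,Y\}$, $\{Y,F\}$, $\{C_{1,\ell+1},\dots,C_{k,\ell+1},U\}$ and, for $i\in[k]$ and $j\in[\ell]$,

$$\{W,B_j\},\quad\{B_j,N_{ij}\},\quad\{N_{ij},C_{ij},O_{ij}\},\quad\{O_{ij},C_{i,j+1}\}.$$

Assign to each pair $(b,I)$, with $I\subseteq[k]$ nonempty, a different nonempty set $J\subseteq[\ell]$. This is possible because $L(2^k-1)\le2^\ell-1$.

The live DAG for $(a,b,I)$ lies in copy $(a,b)$. It consists of $W,Y,U,F$, the $B_j$ with $j\in J$, and the chains $i\in I$. Among these nodes it has all arcs of the forms

$$W\to B_j\to N_{ij}\to O_{ij},\qquad C_{ij}\to O_{ij}\to C_{i,j+1},\qquad C_{i,\ell+1}\to U,$$

together with $W\to Y\leftarrow U$ and $Y\to F$. We again take the extension, reduced if $t=1$. The link $W-U$ is spurious, and we will show that separating it requires guessing either $J$ or $(b,I)$.

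## 5 Discussion

The closest earlier result is that of Mokhtarian *et al.* (2021). For in-degree $\Delta$, they use $\mathcal O(d\Delta^22^\Delta)$ adaptive tests given the Markov blankets, and they prove an $\Omega(d^2+d\Delta2^\Delta)$ lower bound for learning from scratch. Since $\Delta\le t+1$, Theorem 4.1 shows that adaptivity saves a factor of order at least $\sqrt d$, already for $t=1$. The earlier blanket-based method of Margaritis and Thrun (1999) is exponential in the blanket size, which can be $d-1$ when $t=1$.

Zhang *et al.* (2024) and Franquesa Monés *et al.* (2026) prove lower bounds exponential in the size of an undirected clique of the equivalence class. These bounds apply to adaptive algorithms too, so they do not measure the cost of fixing tests in advance. Choo and Shiragur (2023) study limited adaptivity for interventions.

Several of our tools are borrowed. Sink elimination goes back to Dor and Tarsi (1992), and Lemma A.1 is a form of the removability test of Mokhtarian *et al.* Cliques also serve as candidate parent sets in Nguyen *et al.* (2026). Splitting nodes by degree is standard in subgraph counting (Alon *et al.*, 1997; Eppstein and Spiro, 2009). Packing cliques along progressions from a set of Behrend (1946) is the method of Ruzsa and Szemerédi (1978). Our contributions are the witness rule with condition (P3), the two families of networks, and their analysis.

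The results concern exact tests, and we make no finite-sample claim. The lower bounds apply to procedures that see only whether a partial correlation vanishes, not its value. We do not know whether the factor $e^{-\mathcal O(\sqrt{\ln t\ln d})}$ in Theorem 4.1 can be replaced by $t^{-\mathcal O(1)}$, or what the exponent is with two batches.

## 6 Conclusion

For faithful DAGs with exact tests and $1\le t\le d^{o(1)}$, one batch of $2^td^{3/2+o(1)}$ tests after total conditioning determines the causal structure up to equivalence. This is optimal up to a factor $d^{o(1)}$. The quadratic cost stated for TC is the optimum, up to such a factor, for batches that separate every spurious link.

## A Appendix: Proofs

### A.1 The Algorithms

A nonempty $\mathbf C$ in a candidate $(U,\mathbf C)$ is specified by one neighbor $X$ of $U$ and a subset of the at most $t$ common neighbors of $U$ and $X$. Hence there are at most $4m2^t$ candidates in which $U$ is not isolated.

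*Proof of Theorem 3.1.* Take a spurious link and name its ends $U,W$ so that $W$ is not a descendant of $U$. The parents of $U$ form a candidate and separate $U$ from $W$. So exactly the spurious links are separated, which gives the adjacencies. The two parents in a V-structure are joined by a spurious link, so (F3) gives the V-structures. We output any DAG with these adjacencies and V-structures. There are at most $4m2^td$ tests, and (1) gives the bound. □

**Lemma A.1** *Let $\mathcal G$ be a DAG and $U\notin\mathbf C$. Suppose that all moral neighbors of $U$ lie in $\mathbf C$ and that (P1) holds in $\mathcal G$. Then reversing the arcs out of $U$ gives an equivalent DAG in which $U$ is a sink with parents $\mathbf C$.*

*Proof.* Suppose that $X\in\mathbf C$ is not adjacent to $U$. A common child of $U$ and $X$ is an ancestor of neither, so they are not linked in the moral graph on $\mathbf{An}(\{U,X\})$. The neighbors of $U$ in that graph lie in $\mathbf C$ and $d$-separate $U$ from $X$ by (F1). This contradicts (P1). Thus $\mathbf C$ is exactly the set of nodes adjacent to $U$. In particular, $U$ is not a parent in any V-structure.

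Next suppose that a child $Z$ of $U$ is not adjacent to some other $X\in\mathbf C$. If $X$ is a descendant of $Z$, it is also a child of $U$, and we exchange their names. Now the parents of $Z$ separate $Z$ from $X$. They include $U$ and lie in $\mathbf C\cup\{U\}$, again contradicting (P1). So any two nonadjacent nodes of $\mathbf C$ are both parents of $U$.

The reversal makes $U$ a sink, so it creates no cycle. By the last two paragraphs it changes no V-structure. Apply (F2). □

**Lemma A.2** *Let $\mathbf A$ be ancestral in a DAG equivalent to $\mathcal G_0$. Let $\mathcal G$ be the DAG induced on $\mathbf A$, with moral graph $\mathcal M_{\mathbf A}$. Let $(U,\mathbf C)$ be a candidate within $\mathbf A$. If it is special, assume that all sinks of $\mathcal G$ are hubs.*

*(i) If $U$ is a sink of $\mathcal G$ with parents $\mathbf C$, the candidate passes.*

*(ii) If the candidate passes, all neighbors of $U$ in $\mathcal M_{\mathbf A}$ lie in $\mathbf C$.*

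*Proof.* Tests within $\mathbf A$ have the same answers in $\mathcal G$ as in $\mathcal G_0$, and $\mathcal M_{\mathbf A}$ is a subgraph of $\mathcal M$.

(i) Conditions (P1) and (P2) follow from (F1) and (F3). For (P3), suppose that a component of $\mathcal D_U$ misses $\mathbf H\cup\mathbf C$. No arc joins it to another component, since adjacent nodes are dependent given $U$. No arc joins it to $U$, since it misses $\mathbf C$. It therefore contains a sink of $\mathcal G$ that is not a hub, a contradiction.

(ii) First let the candidate be ordinary. By (P2), every node adjacent to $U$ in $\mathcal G$ lies in $\mathbf C$. A node outside $\mathbf C$ sharing a child with $U$ would then be a witness that is $d$-connected to $U$ given $\mathbf C$. So there is no such node.

Now let it be special, and let $\mathbf Z$ be its set of witnesses in $\mathbf A$. The set $\{U\}\cup\mathbf C\cup\mathbf Z$ contains all hubs in $\mathbf A$, hence all sinks of $\mathcal G$. Its ancestral closure is thus $\mathbf A$. By (P2) and (F1), $\mathbf C$ separates $U$ from $\mathbf Z$ in $\mathcal M_{\mathbf A}$.

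Let $\mathbf D$ be the component of $U$ in $\mathcal M_{\mathbf A}-\mathbf C$, with $U$ removed. It misses $\mathbf Z$, so it contains no hub and no neighbor of a node of $\mathbf C$. Every link of $\mathcal M_{\mathbf A}$ leaving $\mathbf D$ therefore ends at $U$. By (F1), $\{U\}$ $d$-separates $\mathbf D$ from the rest of $\mathbf A$. So $\mathbf D$ is a union of components of $\mathcal D_U$, and it misses $\mathbf H\cup\mathbf C$. By (P3) it is empty. □

*Proof of Theorem 3.3.* We maintain the following invariant: some DAG equivalent to $\mathcal G_0$ has $\mathbf A$ as an ancestral set and gives each removed node its recorded parents. Let $\mathcal G$ be its restriction to $\mathbf A$.

If no ordinary candidate passes, then by Lemma A.2(i) each sink of $\mathcal G$ forms a special candidate with its parents. All sinks are then hubs, and these special candidates pass. So the algorithm always finds a candidate, and Lemma A.2(ii) applies to the one it chooses. Lemma A.1 turns $U$ into a sink of $\mathcal G$ with parents $\mathbf C$. No arc enters $\mathbf A$, so the same reversal in the whole DAG preserves acyclicity and V-structures. This maintains the invariant and proves correctness.

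*Number of tests.* The first group has at most $m2^t$ tests and the third at most $mh$. In the second group, a hub $U$ has at most $h2^t$ ordinary candidates, each with at most $|\mathbf{Bd}(U)|$ witnesses. These contribute at most $2mh2^t$ tests in all. Every other candidate has at most $(t+2)h$ witnesses, and none if $U$ is isolated. The total is $\mathcal O(t2^tmh)$. Now use (1) and $h^2\le2m$.

*Running time.* Listing the triangles takes time $\mathcal O(md)$. Condition (P1) is computed once for all candidates, by recursion on $\mathbf C$. For (P2), each candidate keeps a count of its remaining dependent witnesses, updated when a node is removed. Ordinary candidates enter a queue when they pass, and are discarded if one of their nodes has been removed. The second branch runs at most $h$ times, because it removes a hub. Each run computes the components of at most $h$ graphs $\mathcal D_U$ and scans the special candidates. The total is $t^{\mathcal O(1)}(d^2+2^tmh)$. □

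### A.2 The Constructions

*Proof of Lemma 4.4.* A topological order is: the live nodes, $F^*$, the relays, the non-live nodes of $\mathbf N$, the caps. The claims about ancestors, descendants and size follow directly.

Every family lies in a block together with its cap, and each such set is the family of that cap. So the moral graph is the union of these cliques, whatever the live DAG. The added blocks create no triangle before caps are added. A link in the clique of a block of size $s'$ therefore lies in exactly $s'-1$ triangles.

In the reduced extension, place the non-live heads just before the caps. Their parents are not heads, and at least one parent is not live. So the order remains topological and these heads descend from $F$. Each three-node block is always the family of its head. The moral graph is again fixed, and each link lies in one triangle. □

**Lemma A.3 (Behrend's construction)** *For $L\ge k\ge1$, some $\Lambda\subseteq[L]$ satisfies (2) and $|\Lambda|\ge Le^{-7\sqrt{\ln k\ln L}}$.*

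*Proof.* For $k=1$, take $[L]$. Otherwise put $n=\lfloor\sqrt{\ln L/\ln k}\rfloor$ and $D=\lfloor L^{1/n}/k\rfloor\ge1$. Consider the integers $1+\sum_{r<n}x_r(kD)^r$ with $0\le x_r<D$, and keep those with the most frequent value of $\sum x_r^2$.

The equation in (2) involves no carries, so it holds for the digit vectors. These lie on a sphere, so they coincide. The set has at least $D^n/(nD^2)\ge L/\big(n(2k)^nL^{2/n}\big)$ elements. With $u=\sqrt{\ln k\ln L}$, the three factors in the denominator are at most $e^u$, $e^{2u}$ and $e^{4u}$. □

**Lemma A.4** *The grid and chain constructions are block systems with blocks of size at most $k+2$. Their numbers of nodes and blocks are $\mathcal O(k^3L^2)$ and $\mathcal O(k\ell L)$, respectively. For $k=1$, their live DAGs admit the reduced extension.*

*Proof.* Inspection of the lists shows that both templates are block systems. It therefore suffices to check the two conditions among copies of a single template block with at least three members.

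If all nonconstant labels of the block are equal and at most one label is constant, both conditions are immediate. This leaves the grid lines, extended or not.

Along a line, the labels form a progression with difference in $\Lambda$. Two grid nodes determine this progression and hence the whole copy. A node of type $Y$ or $Y'$ determines its copy alone. Finally, suppose that three grid nodes at positions $p<p'<p''$ pairwise share blocks. The differences $x,y,z\in\Lambda$ of these blocks satisfy

$$(p'-p)x+(p''-p')y=(p''-p)z.$$

By (2) they are equal, so the three nodes lie in one copy.

The grid system has $\mathcal O(k^3L+L^2)$ nodes, $\mathcal O(k^2L^2)$ lines and $\mathcal O(k^3L^2)$ other blocks. In the chain system, each of the $\mathcal O(k\ell)$ types and template blocks has at most $L$ copies.

For $k=1$, take as heads the types $Y,Y',R_{11},Q$ in the grid system and $Y,O_{1j}$ in the chain system. In each case the label of the head determines, and is determined by, the labels of the other two members. The required properties follow. □

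By Lemmas 4.4 and A.4, all DAGs in either construction share one moral graph, with triangle number at most $t$.

### A.3 The Lower Bounds

Fix $(a,I)$ and write $\mathcal G=\mathcal G_{a,I}$ and $\mathcal G'=\mathcal G'_{a,I}$. Type names now refer to the live nodes. The two DAGs differ only in the parents of $U$.

For a set $\mathbf T$, let $\Gamma$ and $\Gamma'$ be the moral graphs on $\mathbf{An}(\mathbf T)$ in $\mathcal G$ and $\mathcal G'$. A path is *free* if it has no interior node in $\mathbf T$. By (F1), a test with support $\mathbf T$ reports dependence exactly when a free path joins its two variables. We say that $\mathbf T$ *distinguishes* $(a,I)$ if some test with support $\mathbf T$ has different answers in $\mathcal G$ and $\mathcal G'$.

**Lemma A.5** *Let $\mathbf T^\circ$ be obtained from $\mathbf T$ by replacing each cap with the members of its block. If $\mathbf T$ distinguishes $(a,I)$, so does $\mathbf T^\circ$.*

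*Proof.* In either DAG, the moral graph on $\mathbf{An}(\mathbf T)$ is the one on $\mathbf{An}(\mathbf T^\circ)$ together with one fixed clique for each cap in $\mathbf T$. Cut a free path between two nodes of $\mathbf T$ at its nodes in $\mathbf T^\circ$. Each piece is either a link of one of these cliques, or a path between two nodes of $\mathbf T^\circ$ that is free for $\mathbf T^\circ$ in the smaller graph.

If $\mathbf T^\circ$ does not distinguish, each piece of the second kind can be replaced by such a path for the other DAG. The resulting walk has no interior node in $\mathbf T$. So $\mathbf T$ does not distinguish either. □

**Lemma A.6** *A set $\mathbf T$ without caps distinguishes at most one $(a,I)$.*

*Proof.* Suppose that $\mathbf T$ distinguishes $(a,I)$. We recover $a$ and $I$ from the types and labels in $\mathbf T$. Transposing the grid, with $A_i\leftrightarrow B_i$, $Y\leftrightarrow Y'$ and $P\leftrightarrow P'$, exchanges the two live DAGs. We use this symmetry freely.

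*Step 1: $\mathbf T$ is live and determines $a_0$.* Whether $U$, $Y$ or $Y'$ lies in $\mathbf{An}(\mathbf T)$ is the same in both DAGs. If $U\notin\mathbf{An}(\mathbf T)$, then $\Gamma=\Gamma'$.

If both $Y$ and $Y'$ lie in $\mathbf{An}(\mathbf T)$, then both ancestral sets contain $\mathbf C\cup\mathbf C'$ and so coincide. Either family of $U$ lies inside the family of $Y$ or of $Y'$, so again $\Gamma=\Gamma'$.

Thus $\mathbf{An}(\mathbf T)$ contains $U$ and at most one of $Y,Y'$. In particular, $\mathbf T$ contains neither $Q$ nor any descendant of $Q$. By Lemma 4.4, all its nodes are live. It contains one of $U,Y,Y',P,P'$, and the label of that node gives $a_0$.

*Step 2: a rerouting rule.* Put

$$\mathbf W=\{X_{ij}:i,j\in I\},\qquad\mathbf K=\{A_i,B_j,R_{ij}:i,j\in I\},\qquad\mathbf Z_0=\{U\}\cup\mathbf C\cup\mathbf C'\cup\mathbf W.$$

Both $\Gamma$ and $\Gamma'$ contain $U$, $\mathbf W$ and $\mathbf K$. The set $\mathbf C\cup\{U\}$ is a clique of $\Gamma$, and $\mathbf C'\cup\{U\}$ is a clique of $\Gamma'$. Any node or link present in only one of the two graphs lies within $\mathbf Z_0$.

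For a set $\mathbf Z\supseteq\mathbf Z_0$, call a node of $\mathbf Z$ a *port* if it is in $\mathbf T$ or has a neighbor outside $\mathbf Z$. The ports are the same in both graphs. We claim:

> (R) If, in each of $\Gamma$ and $\Gamma'$, every two ports are joined by a free path, then $\mathbf T$ does not distinguish.

Indeed, take a free path between two nodes of $\mathbf T$ in one graph. Each maximal segment inside $\mathbf Z$ begins and ends at a port, so it can be replaced by a free path of the other graph. All remaining links belong to both graphs. This proves (R).

The hypothesis of (R) holds in a graph that has a *connector*: a connected set of nodes, disjoint from $\mathbf T$, such that every port lies in it or is adjacent to it.

*Step 3: $\mathbf T$ determines $I$.* Suppose that some $r\in I$ is not a subscript of any node of $\mathbf T$. Take $\mathbf Z=\mathbf Z_0$ and consider, in $\Gamma$, the set

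$$\{X_{r0},B_r\}\cup\{X_{rj},\,X_{ir},\,R_{ir}:i,j\in I\}.$$

It misses $\mathbf T$. It is connected through the links $X_{r0}-X_{rj}$ and the paths $X_{rr}-R_{rr}-B_r-R_{ir}-X_{ir}$.

The node $U$ is adjacent to $X_{r0}$. The nodes $X_{i0}$ and $X_{ij}$ lie with $X_{ir}$ in the family of $X_{i0}$. A node $X_{0j}$, if present, is adjacent to $X_{rj}$. So the set is a connector.

By symmetry $\Gamma'$ also has a connector, which contradicts (R). Since $\mathbf T$ is live, $I$ is exactly the set of nonzero subscripts in $\mathbf T$.

*Step 4: $\mathbf T$ meets $\mathbf C\cup\mathbf C'$.* Suppose not, and take $\mathbf Z=\mathbf Z_0$. By Step 1 and symmetry, we may assume that $Y$ is absent from the two graphs. Then no node of $\mathbf C$ is a port.

If $Y'$ is present, $\mathbf C'$ is a connector in both graphs. If it is absent, all ports lie in $\{U\}\cup\mathbf W$. Then $\mathbf C$ is a connector in $\Gamma$, and $\mathbf C'$ is one in $\Gamma'$. Both cases contradict (R).

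*Step 5: $\mathbf T$ meets $\mathbf C'\cup\mathbf W\cup\mathbf K$.* Suppose not, and take $\mathbf Z=\mathbf Z_0\cup\mathbf K$. All ports lie in $\{U\}\cup\mathbf C\cup\mathbf C'$.

The set $\mathbf C'\cup\mathbf W$ is a connector in $\Gamma'$, and also in $\Gamma$ if $Y'$ is present. If $Y'$ is absent, all ports lie in $\{U\}\cup\mathbf C$, which is a clique of $\Gamma$. Both cases contradict (R). By symmetry, $\mathbf T$ also meets $\mathbf C\cup\mathbf W\cup\mathbf K$.

*Step 6: $\mathbf T$ determines $a_1$ and $a_2$.* By Steps 4 and 5, $\mathbf T$ meets at least two of the three sets $\mathbf C$, $\mathbf C'$ and $\mathbf W\cup\mathbf K$. Given $a_0$, a label from the first gives $a_1$, and a label from the second gives $a_2$. A label from the third gives $ia_1+ja_2$ for known $i,j\ge1$. Any two of these determine $(a_1,a_2)$. □

*Proof of Theorem 4.1.* The grid networks have at most $c_0k^3L^2$ nodes, for an absolute constant $c_0$. Take $L=\lfloor\sqrt{d/(c_0k^3)}\rfloor$, which is at least $k$ in the stated range. Pad to $d$ nodes with isolated nodes. These can be dropped from any distinguishing support.

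All the networks have the same moral graph, so the procedure draws its list from the same distribution on all of them. The DAGs $\mathcal G_{a,I}$ and $\mathcal G'_{a,I}$ have different adjacencies. When no listed support distinguishes $(a,I)$, the procedure gives the same output on both and fails on at least one. Hence the list distinguishes each $(a,I)$ with probability at least $1/3$.

By Lemmas A.5 and A.6, each support distinguishes at most one $(a,I)$. The expected number of distinct supports is therefore at least

$$\tfrac13(2^k-1)\,L\,|\Lambda|^2\ \ge\ c\,2^t\,k^{-9/2}\,d^{3/2}\,e^{-14\sqrt{\ln k\ln d}},$$

by Lemma A.3. Since $k\le t\le d$, we have $\ln k\le\sqrt{\ln t\ln d}$, and the first bound follows. The networks for $t=1$ are admissible for every $t$, which gives the second. □

*Proof of Theorem 4.2.* The chain networks have at most $c_1k\ell L$ nodes, for an absolute constant $c_1\ge1$. Take $L=\lfloor d/(c_1k\ell)\rfloor\ge1$ and pad with isolated nodes.

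Suppose that $\mathbf S$ separates $W$ from $U$ in the network $(a,b,I)$. It contains no descendant of their common child $Y$. By Lemma 4.4, every node of $\mathbf S\cap\mathbf N$ is therefore live.

For each $i\in I$ and $j\in J$, there is a directed path from $W$ to $U$ whose interior consists of $B_j$ and nodes of chain $i$. The set $\mathbf S$ must meet all these paths. So one of two cases holds.

- $\mathbf S$ contains $B_j$ for every $j\in J$. Then $J=\{j:B_j\in\mathbf S\}$, which determines $(b,I)$.
- $\mathbf S$ meets chain $i$ for every $i\in I$. Then its chain nodes determine $b$ and $I$.

The label of $W$ determines $a$. Hence a single test separates the link $W-U$ of at most two networks. The list has the same distribution for all $L^2(2^k-1)$ networks, and for each it must contain such a test with probability at least $2/3$. Its expected length is thus at least $L^2(2^k-1)/3$, which gives the bound. □
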